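\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\vP}{\boldsymbol{P}}
\newcommand{\vR}{\boldsymbol{R}}
\newcommand{\vZ}{\boldsymbol{Z}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\vmu}{\boldsymbol{\mu}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}

\title{Taking Over a Multi-Agent Fact-Checker from Within}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
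Verma, Mohajer, and Touri proposed an online estimator with which a fact-checker learns the unreliability of its agents without ever seeing the truth. We ask whether one agent who votes last can take this estimator over. It can: against any $n\ge2$ informative honest agents, and under any step-sizes allowed in their analysis, a single insider can almost surely dictate every verdict from some time on. We then find the optimal time needed to discredit a large honest panel, including the leading constant. For step-sizes $t^{-\alpha}$, this time is polynomial in $n$ if $\alpha<1/2$, exponential if $1/2\le\alpha<1$, and doubly exponential if $\alpha=1$. In the last two regimes, a second insider removes one exponential from the time for the basic recursion. Capping the weights prevents the takeover of a large panel.
\end{abstract}

\section{Introduction}

A platform that checks news with a panel of imperfect agents rarely finds out which statements were true. It must therefore judge each agent by the votes of the others. Verma, Mohajer, and Touri~\cite{vmt} gave a simple online rule for doing so and studied its convergence when all agents are independent binary symmetric channels. A distinctive feature of their analysis is the set of \emph{singly-extreme vectors}, at which exactly one agent has estimated unreliability $0$ or $1$. Their Lyapunov function is finite at these vectors, and their resetting mechanism allows the estimate to approach them.

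At a singly-extreme vector, one agent outvotes all the others and becomes the standard by which they are judged. This suggests a question: can an agent steer the estimator there on purpose and exploit the position, and how long does that take? The agent controls just one bit per statement, and it would be harmless against a plain majority vote of a large, better-than-random panel. Our contributions are the following.
\begin{enumerate}[wide,labelindent=0pt,label=\roman*.]
\item \textit{Takeover}: Under the step-size assumption of~\cite{vmt}, with or without resettings, one insider can almost surely impose any prescribed sequence of verdicts from some time on (Theorem~\ref{thm:takeover}).
\item \textit{Optimal Takeover Time}: For large panels, we give an attack and a matching lower bound that holds for all strategies (Theorem~\ref{thm:time}). Among the step-sizes $t^{-\alpha}$, the time jumps from polynomial to exponential at $\alpha=1/2$, the threshold of square-summability.
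\item \textit{Coalitions and a Defense}: We also find the optimal time for any fixed number of colluding insiders, and we show that a cap on the weights stops them (Corollary~\ref{cor:cap}).
\end{enumerate}

\textbf{Organization of the Paper}: Section~\ref{sec:problem} describes the model and Section~\ref{sec:estimator} recalls the estimator. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proof}. The supporting lemmas are proved in the appendices.

\textbf{Related Work}: The honest agents follow the one-coin model of Dawid and Skene~\cite{ds}, and the estimator of~\cite{vmt} is an online Expectation-Maximization (EM) scheme in the sense of~\cite{cm}. The convergence analyses in~\cite{vmt,cm} concern i.i.d.\ data and do not cover adaptive agents.

Adversarial workers have been studied mainly in the batch setting, where specially designed algorithms tolerate many of them~\cite{jsv,ka,mo}. Among attacks, the closest to ours is that of Miao et al.~\cite{miao}, who optimize the labels of a group of malicious workers so that batch Dawid--Skene EM regards them as reliable. Selvam et al.~\cite{selvam} describe a two-phase attack by coordinated accounts on the matrix factorization behind Community Notes. A single malicious expert facing multiplicative weights is studied in~\cite{truong,bpz,eklp}. There the true outcome is revealed after each round, so the attacker cannot alter the losses charged to the honest experts. That possibility is what we exploit here.

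The idea of earning trust before abusing it is well known, and the view of reputation as a budget for damage appears in~\cite{rs}. Keeping EM estimates away from $0$ and $1$ by projection is also known~\cite{gz}. To our knowledge, the almost sure takeover by one agent and the matching bounds on the takeover time are new.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\bar x=1-x$, and $x^+=\max(x,0)$. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. When the time argument is dropped, a prime denotes the value after one update. For step-sizes $\{\eta_t\}$ and a sequence $\{f_t\}$, let
\[
\Pi_{s,t}=\prod_{h=s}^{t-1}(1-\eta_h),\qquad \av{f}_{s,t}=\sum_{h=s}^{t-1}\eta_h\Pi_{h+1,t}f_h .
\]
Then $\av{1}_{s,t}=1-\Pi_{s,t}$. Summation by parts and telescoping give, respectively,
\begin{equation}\label{eq:avg}
|\av{f}_{s,t}|\le\max_{s\le h<t}\Big|\sum_{l=h}^{t-1}\eta_lf_l\Big|,
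\qquad
\sum_{h=s}^{t-1}\eta_hf_h=\av{f}_{s,t}+\sum_{h=s}^{t-1}\eta_h\av{f}_{s,h}.
\end{equation}

\section{Problem Formulation}\label{sec:problem}

In round $t$, a statement arrives with a hidden label $S(t)$. The labels are independent and uniform on $\{\pm1\}$.

\textbf{Model for the honest agents:} Agent $j\in[n]$ votes $R_j(t)\in\{\pm1\}$. The vote differs from $S(t)$ with probability $\pi_j\in(0,1)$, and these errors are independent of one another and of the labels. We set $\mu_j=1-2\pi_j$ and $\vR=(R_1,\dots,R_n)$.

\textbf{Model for the insiders:} There are $k$ further agents, called \emph{insiders}, whom the fact-checker treats like the others. They choose their votes in round $t$ after seeing the past and $\vR(t)$, and they know the estimator and $\vpi$. Our attacks use nothing else. Our lower bounds hold even if the insiders also see $S(t)$ and randomize. The $\sigma$-algebra $\F_t$ contains everything that happened before round $t$, and $(S(t),\vR(t))$ is independent of it.

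\begin{prob}\label{prob}
Determine whether the insiders can gain control of the fact-checker's verdicts. If so, find the least time in which they can make the honest agents appear no better than fair coins.
\end{prob}

\section{Estimator}\label{sec:estimator}

The fact-checker holds an estimate $P_i(t)\in(0,1)$ of the unreliability of each of the $n+k$ agents. Let $\ell(x)=\log\frac{1+x}{1-x}$ and define
\[
\theta_i=1-2P_i,\qquad \ell_i=\ell(\theta_i)=\log\frac{\bar P_i}{P_i},\qquad
m=\tanh\Big(\frac12\sum_i\ell_iR_i\Big),\qquad q_i=\frac{1-mR_i}{2},
\]
where the sum is over all agents. We call $\ell_i$ the \emph{weight} of agent $i$. The number $q_i$ is the fact-checker's posterior probability that agent $i$ is wrong. The verdict is $\hat S=+1$ if $m>0$ and $\hat S=-1$ otherwise. Up to a shift of the time index, the update of~\cite{vmt} is
\begin{equation}\label{eq:update}
P_i'=(1-\eta_t)P_i+\eta_tq_i,\qquad\text{equivalently}\qquad \theta_i'=(1-\eta_t)\theta_i+\eta_t\,mR_i .
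\end{equation}
We write $\vth=(\theta_1,\dots,\theta_n)$ for the honest coordinates and $u=\sum_{j\in[n]}\ell_jR_j$ for the honest margin. An insider \emph{follows} if it votes $\sgn(u)$, or $R_1$ when $u=0$.

\subsection{The Step Size}
The analysis in~\cite{vmt} uses the Robbins--Monro conditions.
\begin{assum}\label{as:steps}
The sequence $\eta_t\in(0,1)$ is non-increasing, $\sum_t\eta_t=\infty$, and $\sum_t\eta_t^2<\infty$.
\end{assum}

\subsection{Estimator with Resettings}
We use the explicit truncation sets of~\cite{vmt}. Let $r_\gamma<\frac12$ increase to $\frac12$, and let $\K_\gamma$ consist of the points of $[0,1]^{n+k}$ with at most one coordinate farther than $r_\gamma$ from $\frac12$. The estimator starts at a point $\vP^\circ\in\K_0\cap(0,1)^{n+k}$ with $\gamma=0$. If~\eqref{eq:update} produces a point outside $\K_\gamma$, that point is replaced by $\vP^\circ$ and $\gamma$ increases by one.

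\section{Main Results}\label{sec:main}

The first theorem answers the first part of Problem~\ref{prob}. The single insider has index $0$.

\begin{thm}[Takeover by One Insider]\label{thm:takeover}
Let $k=1$, $n\ge2$, $P^\circ_0\ne\frac12$, and $\pi_j\ne\frac12$ for all $j\in[n]$. Let Assumption~\ref{as:steps} hold, and let the estimator run with or without resettings. For every deterministic sequence $b(t)\in\{\pm1\}$, the insider has a strategy under which, almost surely,
\[
\hat S(t)=b(t)\ \text{ for all large }t,\qquad\text{and}\qquad P_j(t)\to\tfrac12\ \text{ for all }j\in[n].
\]
\end{thm}

For example, the insider can have every statement declared true from some time on. The condition $n\ge2$ is necessary. For $n=1$, the term $m(R_1\pm R_0)$ is either $0$ or $2\tanh\frac{\ell_1\pm\ell_0}{2}$, so~\eqref{eq:update} preserves the signs of $\theta_1\pm\theta_0$. A lone honest agent who starts with the larger absolute weight therefore keeps it. It is the second honest agent that makes the attack possible.

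Next, we measure the protection that a large panel provides. We let the insiders join a fact-checker that has already learned the honest agents exactly.

\begin{assum}\label{as:large}
Fix $k\ge1$, $\rho\in(0,\frac14)$, and a positive non-increasing sequence $\{\eta_t\}$ with $\sum_t\eta_t=\infty$ and $\eta_t=O(t^{-\alpha})$ for some $\alpha>0$. For each large $n$, the recursion~\eqref{eq:update} runs without resettings from time $t=n$. At that time $P_j(n)=\pi_j$ for $j\in[n]$, and all $n+k$ estimates lie in $[\rho,\frac12-\rho]$.
\end{assum}

Every sequence satisfying Assumption~\ref{as:steps} is allowed here, since $t\eta_t^2\le\sum_h\eta_h^2$. Define the \emph{takeover time} and the accumulated step-size by
\[
T=\inf\Big\{t\ge n:\frac1n\sum_{j\in[n]}P_j(t)\ge\frac12\Big\},\qquad \tau_t=\sum_{h=n}^{t-1}\eta_h .
\]
The answer involves the quantities
\[
D(a)=\sum_{j\in[n]}\mu_j\ell(a\mu_j),\qquad
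D=D(1)=\sum_{j\in[n]}(1-2\pi_j)\log\frac{\bar\pi_j}{\pi_j},\qquad
J=\int_0^1\frac{D(a)}{1+a}\,da .
\]
Both $D$ and $J$ are of order $n$, and $D$ is the Kullback--Leibler divergence between the laws of $\vR$ given $S=+1$ and given $S=-1$. For an increasing function $F$, we write $F(T)\simeq x_n$ if, for every $\eps>0$, as $n\to\infty$,
\[
\sup\Prob\big(F(T)\le(1-\eps)x_n\big)\to0
\qquad\text{and}\qquad
\sup\Prob\big(F(T)\le(1+\eps)x_n\big)\to1,
\]
where the suprema are over all strategies of the insiders.

\begin{thm}[Optimal Takeover Time]\label{thm:time}
Let Assumption~\ref{as:large} hold.
\begin{enumerate}[label=(\roman*)]
\item If $k=1$ and $\eta_t\tau_t$ is bounded uniformly in $n$ and $t$, then $\log\tau_T\simeq D$.
\item If $k=1$ and $\eta_t=t^{-\alpha}$ with $0<\alpha<\frac12$, then $T\simeq\big((1-\alpha)J\big)^{1/(1-2\alpha)}$.
\item If $k\ge2$, then $\tau_T\simeq D/(k-1)$.
\end{enumerate}
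The attacks that attain these times cause permanent damage. With probability tending to one, once the attack is over, every honest estimate stays above $\frac12$ forever and the long-run fraction of correct verdicts is exponentially small in $n$. This holds even if the insiders then leave.
\end{thm}

Part (i) covers $\eta_t=t^{-1/2}$. It also covers every sequence satisfying Assumption~\ref{as:steps}, because $\eta_t\tau_t\le\sum_h\eta_h^2$. For $\eta_t=t^{-\alpha}$, the theorem reads as follows.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c}
 & one insider & $k\ge2$ insiders\\ \hline
$0<\alpha<\frac12$ & $T\simeq((1-\alpha)J)^{1/(1-2\alpha)}$ & $T\simeq\big(\frac{(1-\alpha)D}{k-1}\big)^{1/(1-\alpha)}$\\
$\frac12\le\alpha<1$ & $\log T\simeq \frac{D}{1-\alpha}$ & $T\simeq\big(\frac{(1-\alpha)D}{k-1}\big)^{1/(1-\alpha)}$\\
$\alpha=1$ & $\log\log T\simeq D$ & $\log T\simeq \frac{D}{k-1}$
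\end{tabular}
\end{center}

To see where the regimes come from, think of the insider's weight as savings. By time $t$ it can save about $\tau_t$. Overruling an honest margin $U$ costs about $\log(1+\eta_te^U)$, and moving the honest estimates takes about $1/\eta_t$ such rounds. The total cost is thus roughly $\min(J/\eta_t,e^D)$. If $\eta_t\tau_t$ is bounded, the first price is never affordable, and the insider must wait until it can pay the second. Insiders who vote together vouch for one another, so their lies become free once $k-1$ of them outweigh the panel.

The attack by one insider keeps all honest estimates in $[\rho/2,1-\rho/2]$, so it triggers no resetting when $r_0\ge(1-\rho)/2$. A safeguard must therefore limit each agent separately, and a generous limit suffices.

\begin{cor}\label{cor:cap}
In the setting of Assumption~\ref{as:large}, fix $\lambda\in(0,1)$, and after each update project every $P_i$ onto the interval where $|\ell_i|\le\lambda D/k$. With probability tending to one, uniformly over strategies, $\sup_t\max_{j\in[n]}|P_j(t)-\pi_j|=o(1)$ and the long-run fraction of wrong verdicts is exponentially small in $n$.
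\end{cor}

\section{Proof of Main Theorems}\label{sec:proof}

The argument has three parts.
\begin{enumerate}[wide,labelindent=5pt,label=(\arabic*)]
\item Lemma~\ref{lem:credit} bounds what an agent can gain or lose in one round.
\item Lemma~\ref{lem:build} brings the insider's estimate to $0$ while keeping all honest estimates away from the boundary. Lemma~\ref{lem:dictate} shows that control can then be kept. Together they give Theorem~\ref{thm:takeover}.
\item Lemma~\ref{lem:conc} reduces a large panel to one scalar, whatever the insiders do. Lemmas~\ref{lem:lowexp} and~\ref{lem:lowpoly} give the lower bounds of Theorem~\ref{thm:time}, and Lemma~\ref{lem:attack} gives the attack.
\end{enumerate}

\subsection{The Credit of an Agent}
The \emph{credit} of agent $i$ is $\Gamma_i=-\log(P_i\bar P_i)$, so that $|\ell_i|\le\Gamma_i$. Let $w=(1-Sm)/2$ be the posterior probability of the wrong label, and put
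\[
v_i=R_i\sum_{i'\ne i}\ell_{i'}R_{i'},\qquad V_i=S\sum_{i'\ne i}\ell_{i'}R_{i'},\qquad \tilde\eta=-\log(1-\eta).
\]
Thus $v_i$ is the other agents' margin in favor of agent $i$, and $V_i$ is their margin in favor of the truth. From the definition of $q_i$,
\begin{equation}\label{eq:ratio}
\frac{\bar q_i}{q_i}=\frac{\bar P_i}{P_i}e^{v_i},\qquad \frac{q_i}{P_i}=\frac1{P_i+\bar P_ie^{v_i}} .
\end{equation}

\begin{lem}\label{lem:credit}
For any votes, one step of~\eqref{eq:update} satisfies:
\begin{enumerate}[label=(\roman*)]
\item $\Gamma_i'\le\Gamma_i+\tilde\eta$.
\item $\Gamma_i'\le\Gamma_i+2\tilde\eta-w\log(1+\eta e^{V_i})$.
\item If $P_i\le\frac12$, then $P_i'/P_i\le1+2\eta e^{-v_i}$. If also $v_i\ge0$, then $P_i'/P_i\le1-\eta\tanh(v_i/2)$.
\end{enumerate}
\end{lem}
Appendix~\ref{app:credit} contains the proof.

\subsection{Takeover of a Fixed Panel}
Assume the hypotheses of Theorem~\ref{thm:takeover}. Replacing $(R_i,P_i)$ by $(-R_i,\bar P_i)$ changes neither the verdicts nor the form of the estimator. We may therefore assume that all $\mu_j>0$ and that $P_0^\circ<\frac12$. For $j\in[n]$ and $\sigma=\pm1$, let
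\[
z_{j,\sigma}=\frac{1-\sigma\theta_j}{2},\qquad y=\min_{j,\sigma}z_{j,\sigma}.
\]
Thus $y$ is the distance of the honest estimates from $\{0,1\}$.

Always following is not enough. The insider may end up copying one honest agent, whose weight then grows as fast as its own. We prevent this as follows. Fix a small $\delta>0$, and let $E_j$ be the event that all other honest agents disagree with agent $j$.

\textbf{Building rule:} If $\eta_t\le\delta$, $P_0\le\delta$, exactly one pair $(j,\sigma)$ has $z_{j,\sigma}\le\delta$, and $E_j$ occurs, then the insider \emph{challenges} agent $j$ by voting $R_0=-\sigma R_j$. Otherwise it follows.

\begin{lem}\label{lem:build}
Let $\delta$ be small enough in terms of $\vpi$ and $\vP^\circ$. If the building rule is used forever from a stopping time at which $P_0\le P_0^\circ$, then almost surely there are finitely many resettings, $P_0(t)\to0$, and $\liminf_t y(t)\ge\delta/2$.
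\end{lem}

\begin{lem}\label{lem:dictate}
There are $0<\eps_1<\eps_0$ with the following properties, where $\C=\{P_0\le\eps_0,\ y\ge\delta/8\}$. In $\C$, we have $\hat S=R_0$ and $P_0'\le P_0^\circ$. Moreover, suppose that the insider votes $b(t)$ from a stopping time $s$ at which
\begin{equation}\label{eq:switch}
P_0(s)\le\eps_1,\qquad y(s)\ge\delta/4,\qquad \sum_{t\ge s}\eta_t^2\le\eps_1 .
\end{equation}
Then, with conditional probability at least $\frac12$, the recursion~\eqref{eq:update} stays in $\C$ forever. On that event, $\vth(t)\to\boldsymbol0$ almost surely.
\end{lem}
Both lemmas are proved in Appendix~\ref{app:fixed}.

\begin{proof}[Proof of Theorem~\ref{thm:takeover}]
The insider alternates between two phases. It uses the building rule until~\eqref{eq:switch} holds. It then votes $b(t)$ until the updated point leaves $\C$ or triggers a resetting, and returns to the building rule.

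By Lemma~\ref{lem:build}, every building phase ends almost surely. By Lemma~\ref{lem:dictate}, each dictating phase ends by leaving $\C$ with conditional probability at most $\frac12$. If there were infinitely many phases, then almost surely infinitely many of them would end with a resetting triggered by a point of $\C$. This is impossible, because $\C\subseteq\K_\gamma$ for all large $\gamma$. Hence some dictating phase lasts forever, and Lemma~\ref{lem:dictate} gives both conclusions.
\end{proof}

\subsection{Takeover Time of a Large Panel}\label{sec:large}
Let Assumption~\ref{as:large} hold. We fix a small $\eps>0$ and then let $n\to\infty$. Constants $C$ depend only on $\rho$, $k$, and the step-sizes. Constants $c>0$ and $o(\cdot)$ terms may also depend on $\eps$, but never on the strategy, the agent, or the time. Define
\[
\xi_j=SR_j-\mu_j,\qquad U=Su,\qquad W_t=\av{w}_{n,t},\qquad a_t=1-2W_t .
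\]
A round is \emph{typical} if $|\sum_j\xi_j|\le\eps n$ and $|\sum_j\ell(a\mu_j)\xi_j|\le\eps n$ for all $a\in[-1,1]$. Let $B_t$ be the indicator that round $t$ is not typical. These indicators are i.i.d. In a typical round, the honest majority equals $S$, and
\begin{equation}\label{eq:U}
|U-D(a)|\le\eps n+\sum_{j\in[n]}|\ell(\theta_j)-\ell(a\mu_j)|\qquad\text{for all }a\in[-1,1].
\end{equation}
Note also that $D(a)$ is odd and increasing, with $D(a)\ge8\rho^2an$ for $a\ge0$.

\begin{lem}\label{lem:conc}
We have $\E B_t\le e^{-cn}$. Under any strategy, with probability $1-o(1)$, the following hold for all $n\le s\le t$ and $j\in[n]$:
\begin{enumerate}[label=(\roman*)]
\item $\av{B}_{s,t}=o(1)$ and $\av{\xi_j}_{s,t}=o(1)$.
\item $|\theta_j(t)-\mu_j|\le2W_t+o(1)$.
\item $\|\vth(t)-a_t\vmu\|_1=o(n)$.
\end{enumerate}
\end{lem}
The proof is in Appendix~\ref{app:lower}. Let $\mathcal G$ be the event of Lemma~\ref{lem:conc}. In case (ii) of Theorem~\ref{thm:time}, put $t^*=((1-\alpha)J)^{1/(1-2\alpha)}$, and add to $\mathcal G$ the requirement that all rounds before $2t^*$ are typical. Since $t^*$ is polynomial in $n$, we still have $\Prob(\mathcal G)=1-o(1)$.

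\begin{lem}\label{lem:lowexp}
On $\mathcal G$, we have $\log\tau_T\ge D-C\eps n$ in case (i) of Theorem~\ref{thm:time}, and $(k-1)\tau_T\ge D-C\eps n$ in case (iii).
\end{lem}

\begin{lem}\label{lem:lowpoly}
On $\mathcal G$, we have $T\ge(1-C\sqrt\eps)\,t^*$ in case (ii) of Theorem~\ref{thm:time}.
\end{lem}
These bounds are also proved in Appendix~\ref{app:lower}. To describe the attack, let $t_1$ be the first time at which
\[
\tau_t\ge e^{D+3\eps n},\qquad \eta_t\tau_t\ge J+4\eps n,\qquad\text{or}\qquad (k-1)\tau_t\ge D+4\eps n,
\]
in cases (i), (ii), and (iii), respectively. Let $t_2$ be the first time with $\Pi_{t_1,t}\le\frac12-\sqrt\eps$. Then $\tau_{t_2}-\tau_{t_1}\le1$. In case (ii), both $t_1$ and $t_2$ equal $(1+o(1))((1-\alpha)(J+4\eps n))^{1/(1-2\alpha)}$, which is less than $2t^*$.

\textbf{Attack:} Before $t_1$, all insiders follow. For $t_1\le t<t_2$, let $M=\sgn\sum_{j\in[n]}R_j$, with ties broken arbitrarily. The insiders vote $-M$ if $Mu\le D+2\eps n$, and follow otherwise. From $t_2$ on, they follow or leave.

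\begin{lem}\label{lem:attack}
Let $\hat a_t=1$ for $t\le t_1$, and $\hat a_t=2\Pi_{t_1,t}-1$ for $t\ge t_1$. Under the attack, on $\mathcal G$, we have $\theta_j(t)=\hat a_t\mu_j+o(1)$ for all $t\ge n$ and $j\in[n]$. The verdict is wrong in every typical round $t\ge t_1$.
\end{lem}
Appendix~\ref{app:attack} contains the proof.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
Since $D$ and $J$ are of order $n$ and $\eps$ is arbitrarily small, Lemmas~\ref{lem:lowexp} and~\ref{lem:lowpoly} give the lower bounds. For $t\ge t_2$ we have $\hat a_t\le-2\sqrt\eps$, so Lemma~\ref{lem:attack} gives $P_j(t)>\frac12$ for every honest $j$. Hence $T\le t_2$, which gives the upper bounds. The claim about the verdicts follows from Lemma~\ref{lem:attack} and the law of large numbers for $\{B_t\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cap}]
Choose $\eps$ with $3\eps n\le(1-\lambda)D$, and work on the event of Lemma~\ref{lem:conc}(i), which involves only the labels and honest votes. Suppose that $w\le e^{-\eps n}$ in all typical rounds before $t$, and that no honest estimate was projected before time $t$. Then $W_t=o(1)$, and identity~\eqref{eq:decomp} below gives $\theta_j(t)=\mu_j+o(1)$. So no honest estimate is projected at time $t$ either. If round $t$ is typical, then by~\eqref{eq:U} the total margin in favor of the truth is at least $D-2\eps n-\lambda D\ge\eps n$. Thus $w\le e^{-\eps n}$ again, and the verdict is correct. Induction and the law of large numbers complete the proof.
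\end{proof}

\section{Conclusion and future work}
The singly-extreme vectors of~\cite{vmt} allow one agent to take over the fact-checker, however many honest agents there are. A large panel only delays the takeover, and we determined the delay. Square-summable step-sizes make it at least exponential in the size of the panel, but they also let a successful insider keep control forever.

Two questions remain open. The coalition attack drives several estimates to $0$ at once, so with resettings its duration should depend on the radii $r_\gamma$; we have not determined that dependence. It would also be useful to know what an insider can achieve when it sees only a few of the honest votes.

\begin{thebibliography}{99}
\bibitem{bpz} E.~Bayraktar, H.~V. Poor, and X.~Zhang. Malicious experts versus the multiplicative weights algorithm in online prediction. arXiv:2003.08457, 2020.
\bibitem{cm} O.~Capp\'e and E.~Moulines. On-line expectation--maximization algorithm for latent data models. \emph{J. R. Stat. Soc. B}, 71(3):593--613, 2009.
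\bibitem{ds} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{J. R. Stat. Soc. C}, 28(1):20--28, 1979.
\bibitem{eklp} S.~R. Etesami, N.~Kiyavash, V.~Leon, and H.~V. Poor. Toward optimal adversarial policies in the multiplicative learning system with a malicious expert. arXiv:2001.00543, 2020.
\bibitem{gz} C.~Gao and D.~Zhou. Minimax optimal convergence rates for estimating ground truth from crowdsourced labels. arXiv:1310.5764, 2013.
\bibitem{hh} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{jsv} S.~Jagabathula, L.~Subramanian, and A.~Venkataraman. Identifying unreliable and adversarial workers in crowdsourced labeling tasks. \emph{Journal of Machine Learning Research}, 18, 2017.
\bibitem{ka} M.~Kleindessner and P.~Awasthi. Crowdsourcing with arbitrary adversaries. In \emph{ICML}, 2018.
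\bibitem{mo} Q.~Ma and A.~Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In \emph{NeurIPS}, 2020.
\bibitem{miao} C.~Miao, Q.~Li, L.~Su, M.~Huai, W.~Jiang, and J.~Gao. Attack under disguise: An intelligent data poisoning attack mechanism in crowdsourcing. In \emph{WWW}, pages 13--22, 2018.
\bibitem{rs} P.~Resnick and R.~Sami. The influence limiter: Provably manipulation-resistant recommender systems. In \emph{RecSys}, 2007.
\bibitem{selvam} N.~R. Selvam, J.~Baxter, S.~Hilgard, B.~Miller, K.~Coleman, E.~Vitercik, and S.~Koyejo. Gaming consensus: Coordinated manipulation in crowdsourced fact-checking. arXiv:2607.01824, 2026.
\bibitem{truong} A.~Truong, S.~R. Etesami, J.~Etesami, and N.~Kiyavash. Optimal attack strategies against predictors -- learning from expert advice. \emph{IEEE Trans. Inf. Forensics Security}, 13(1), 2018.
\bibitem{vmt} A.~Verma, S.~Mohajer, and B.~Touri. Multi-agent fact checking. arXiv:2503.02116, 2025.
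\end{thebibliography}

\appendix

\section{Proof of the Credit Inequalities}\label{app:credit}
\begin{proof}[Proof of Lemma~\ref{lem:credit}]
Drop the index $i$. By~\eqref{eq:update},
\[
e^{\Gamma-\Gamma'}=\Big(1-\eta+\eta\frac qP\Big)\Big(1-\eta+\eta\frac{\bar q}{\bar P}\Big).
\]
One of the two ratios is at least $1$, which gives (i).

If $R_i=S$, then $w=q$ and $V=v$, so~\eqref{eq:ratio} gives $\bar q/\bar P=we^V/P$. If $R_i=-S$, then $w=\bar q$ and $V=-v$, so $q/P=we^V/\bar P$. In both cases one ratio is at least $we^V$. The product is therefore at least $(1-\eta)^2(1+w\eta e^V)\ge(1-\eta)^2(1+\eta e^V)^w$, which gives (ii).

For (iii), use~\eqref{eq:ratio}. If $P\le\frac12$, then $P+\bar Pe^v\ge e^v/2$. If also $v\ge0$, then $P+\bar Pe^v\ge(1+e^v)/2$, and $1-2/(1+e^v)=\tanh(v/2)$.
\end{proof}

\section{Proofs for a Fixed Panel}\label{app:fixed}
In this appendix, constants $C$ and $c$ may depend on $n$, $\vpi$, $\vP^\circ$, and $\delta$.

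\begin{proof}[Proof of Lemma~\ref{lem:build}]
Choose $\rho>0$ such that all coordinates of $\vP^\circ$ lie in $[\rho,1-\rho]$. Let $g>0$ be the least probability of a value of $\vR$. Choose $0<K_1<K_2$ with $K_1<\ell(\mu_i\mu_j)<K_2$ for all distinct $i,j\in[n]$, and fix $\kappa\in(e^{-K_1},1)$. We take $\delta$ small in terms of these constants and $n$.

Following does not increase $P_0$, by Lemma~\ref{lem:credit}(iii), and after a challenge $P_0\le2\delta\le\rho$. Hence $P_0\le P_0^\circ<\frac12$ at all times.

\emph{Step 1: At most one honest estimate is extreme.} Let $N_s$ be the supremum of
\[
\Big|\sum_{h\in I}\eta_h\big(f(\vR(h))-\E f(\vR)\big)\Big|
\]
over finite intervals $I\subseteq[s,\infty)$ and functions $f:\{\pm1\}^n\to[-1,1]$. Martingale convergence, applied to the $2^n$ indicator functions of points, shows that $N_s\to0$ almost surely. Call $s$ \emph{late} if the rule is in use from $s$ on and $N_s,\eta_s\le\delta/4$.

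Run~\eqref{eq:update} without resettings from a late time $s$, and let $i\ne j$ be honest. We have $|mR_i-\sigma R_iR_j|=1-\sigma mR_j$ and $\av{1-\sigma mR_j}_{s,t}\le2z_{j,\sigma}(t)$. Since $\theta_i(t)=\Pi_{s,t}\theta_i(s)+\av{mR_i}_{s,t}$, the first bound in~\eqref{eq:avg} gives
\[
|\theta_i(t)-\sigma\mu_i\mu_j|\le2z_{j,\sigma}(t)+2\Pi_{s,t}+\delta/4 .
\]
We use this in two situations.
\begin{enumerate}[label=(\Alph*)]
\item $\vP(s)=\vP^\circ$. Then $\Pi_{s,t}\le z_{j,\sigma}(t)/\rho$ for every $t\ge s$.
\item $\vP(s)$ is arbitrary, and $t$ is so large that $\Pi_{s,t}\le\delta$.
\end{enumerate}
In both situations, for small $\delta$,
\begin{equation}\label{eq:one}
z_{j,\sigma}(t)\le4\delta\quad\Longrightarrow\quad K_1\le\sigma\ell_i(t)\le K_2\ \text{ for all honest }i\ne j .
\end{equation}
In particular, at most one pair has $z_{j,\sigma}\le4\delta$.

\emph{Step 2: The insider and an honest agent are not extreme together.} Fix $(j,\sigma)$ and put $\chi=P_0+z_{j,\sigma}$. The update averages $z_{j,\sigma}$ with $\tilde q=(1-\sigma mR_j)/2$. If $\chi\le\delta$, the insider challenges whenever $E_j$ occurs, and then $q_0+\tilde q=1$. Hence
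\[
\chi\le\delta\quad\Longrightarrow\quad\chi'\ge\chi+\eta(\mathbf 1_{E_j}-\delta).
\]
Since $\Prob(E_j)\ge g>\delta$, every stay in $\{\chi\le\delta\}$ ends, and $\chi$ falls by at most $N_s\le\delta/4$ during it. A stay entered from above starts at a value of at least $(1-\eta)\delta\ge3\delta/4$. Therefore
\begin{equation}\label{eq:two}
P_0+y\ge\delta/2
\end{equation}
for all large $t$ in situation (B). In situation (A) it holds for all $t\ge s$, because $\chi(s)\ge2\rho>\delta$.

By~\eqref{eq:one} and~\eqref{eq:two}, after a late resetting the recursion never has two coordinates outside $[\delta/4,1-\delta/4]$. If $r_\gamma\ge\frac12-\delta/4$, no further resetting occurs. So there are finitely many resettings, and we may work in situation (B) from now on.

\emph{Step 3: A decreasing potential.} Let $\Phi=\log P_0-\kappa\log\min(y,2\delta)$. We claim that, for all large $t$,
\begin{equation}\label{eq:pot}
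\Phi'-\Phi\le-c\,\eta\tanh(|u|/2).
\end{equation}

Suppose that the insider follows and $y>4\delta$. Then the second term of $\Phi$ does not change, and~\eqref{eq:pot} follows from Lemma~\ref{lem:credit}(iii).

Suppose that it follows and $y\le4\delta$. By~\eqref{eq:one}, $|u|\ge\ell(1-8\delta)-nK_2$, so $\tanh(|u|/2)\ge(1+\kappa)/2$ for small $\delta$. Since $y'\ge(1-\eta)y$, we get $\Phi'-\Phi\le-\eta(1+\kappa)/2+\kappa\tilde\eta$. This implies~\eqref{eq:pot}, as $\kappa<1$ and $\eta\to0$.

Finally, suppose that it challenges, so that $y=z_{j,\sigma}\le\delta$. Then $v_0=-\sigma\ell_j+\sum_{i\in[n]\setminus\{j\}}\sigma\ell_i$ and $\tilde q=\bar q_0$. Put $A=q_0/P_0$ and $\beta=(1-\delta)e^{K_1}$. For small $\delta$ we have $\kappa\beta\ge1$. By~\eqref{eq:ratio} and~\eqref{eq:one},
\[
\frac{\tilde q}{y}=A\,\frac{\bar P_0}{\bar y}\exp\Big(\sum_{i\in[n]\setminus\{j\}}\sigma\ell_i\Big)\ge\beta A .
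\]
Thus $1=q_0+\tilde q\ge A(P_0+y)$, and~\eqref{eq:two} gives $A\le2/\delta$. After the step, $z_{j,\sigma}$ is at most $2\delta$ and all other pairs exceed $2\delta$. Hence
\[
\Phi'-\Phi\le\log(1-\eta+\eta A)-\kappa\log(1-\eta+\eta\beta A)\le-(1-\kappa)\eta+C\eta^2,
\]
which proves~\eqref{eq:pot}.

\emph{Step 4: The total decrease is infinite.} We first show that $\sum_t\eta_t\|\vth(t)\|=\infty$. Let $\ve=\vth/\|\vth\|$, or let $\ve$ be the first basis vector if $\vth=\boldsymbol0$. Then
\begin{equation}\label{eq:norm}
\|\vth'\|\ge\ve\cdot\vth'=\|\vth\|+\eta\,(m\,\ve\cdot\vR-\|\vth\|).
\end{equation}
If $\|\vth\|\le\frac12$, the insider follows, so $mR_0\ge\theta_0\ge\theta_0^\circ:=1-2P_0^\circ>0$. In this range $|\ell_j/2-\theta_j|\le|\theta_j|^3$, and so $m\,\vth\cdot\vR\ge\theta_0^\circ|u|/2-\|\vth\|^3$. With conditional probability at least $g$, we have $|u|=\sum_j|\ell_j|\ge2\|\vth\|$. It follows that
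\[
\E[m\,\ve\cdot\vR\mid\F_t]\ge g\theta_0^\circ-C\|\vth\|.
\]
This also holds at $\vth=\boldsymbol0$, where $R_0=R_1$, and for $\|\vth\|>\frac12$ after increasing $C$. Now sum~\eqref{eq:norm} from the last resetting on. The martingale part converges, $\|\vth\|$ is bounded, and $\sum_t\eta_t=\infty$. Hence $\sum_t\eta_t\|\vth(t)\|=\infty$.

Next, $\E[\tanh(|u|/2)\mid\F_t]\ge g\max_j|\theta_j|$. A series of adapted $[0,1]$-valued variables diverges almost surely on the event that the series of its conditional means diverges~\cite[Chapter~2]{hh}. Therefore $\sum_t\eta_t\tanh(|u(t)|/2)=\infty$, and~\eqref{eq:pot} gives $\Phi\to-\infty$. Since $\log P_0\le\Phi$, we get $P_0\to0$. Finally,~\eqref{eq:two} gives $\liminf y\ge\delta/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dictate}]
When $y\ge\delta/8$, we have $|v_0|\le\sum_{j\in[n]}|\ell_j|\le C\|\vth\|\le C$. Expanding~\eqref{eq:ratio}, we obtain in $\C$
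\begin{equation}\label{eq:taylor}
\Big|\frac{q_0}{P_0}-1+\bar P_0v_0\Big|\le C_1\|\vth\|^2,\qquad |q_0-P_0|\le C_1\eps_0\|\vth\|,
\end{equation}
where $C_1$ does not depend on $\eps_0$. For small $\eps_0$, we therefore have $\ell_0>\sum_{j\in[n]}|\ell_j|$ and $P_0,q_0\le\delta/16$ in $\C$. This gives $\hat S=R_0$ and $P_0'\le P_0^\circ$.

Let $\vZ=b\vR$. Since the labels are uniform, $\E[\vZ\mid\F_t]=\boldsymbol0$. Also $v_0=\sum_j\ell_jZ_j$ and $m\vR=(1-2q_0)\vZ$. For small $\eps_0$,~\eqref{eq:taylor} gives
\[
\E[m\,\vth\cdot\vR\mid\F_t]=-2\,\E[(q_0-P_0)\,\vth\cdot\vZ\mid\F_t]\le\tfrac12\|\vth\|^2 .
\]
Consequently, before the exit time $t_e$ from $\C$,
\[
\E[\|\vth'\|^2\mid\F_t]\le(1-\eta)\|\vth\|^2+n\eta^2,\qquad
\E[P_0'\mid\F_t]\le P_0(1+C_1\eta\|\vth\|^2).
\]
Put $Q_t=\sum_{h=s}^{t-1}\eta_h\|\vth(h)\|^2$. Then $\E[Q_{t_e}\mid\F_s]\le2n$, and $P_0(t)e^{-C_1Q_t}$, stopped at $t_e$, is a nonnegative supermartingale. For small $\eps_1$, each of the following has conditional probability at least $\frac78$:
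\[
Q_{t_e}\le16n,\qquad
\sup_{s\le t\le t_e}P_0(t)e^{-C_1Q_t}\le8\eps_1,\qquad
\sup_{t\ge s}\max_j|\av{Z_j}_{s,t}|\le\delta/8 .
\]
These follow from Markov's inequality, the maximal inequality for nonnegative supermartingales, and Kolmogorov's inequality with~\eqref{eq:avg}, respectively.

Take $\eps_1\le\eps_0e^{-16nC_1}/8$, and suppose that all three events occur. For every finite $t\le t_e$, we then have $P_0(t)\le\eps_0$ and
\[
|\theta_j(t)|\le|\theta_j(s)|+|\av{Z_j}_{s,t}|+2\av{q_0}_{s,t}\le1-\frac\delta2+\frac\delta8+\frac\delta8 .
\]
So $\vP(t)\in\C$, which forces $t_e=\infty$.

Finally, $\|\vth(t)\|^2+n\sum_{h\ge t}\eta_h^2$, stopped at $t_e$, is a nonnegative supermartingale and hence converges. On $\{t_e=\infty\}$ its limit is $0$, because $Q_\infty<\infty$ and $\sum_t\eta_t=\infty$.
\end{proof}

\section{Proof of the Lower Bounds}\label{app:lower}
From here on, we use the conventions of Section~\ref{sec:large}. Note that $\eta_t=o(1)$ and $\tilde\eta_t=(1+o(1))\eta_t$ for $t\ge n$.

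\begin{proof}[Proof of Lemma~\ref{lem:conc}]
The functions $a\mapsto\ell(a\mu_j)$ are uniformly bounded and Lipschitz on $[-1,1]$. Hoeffding's inequality on a finite grid of values of $a$ therefore gives $\E B_t\le e^{-cn}$.

Let $d_j(t)=\E[(1-2w)\xi_j\mid\F_t]$. Given $\F_t$, the $\xi_j$ are orthogonal and have variance at most $1$. Since $|1-2w|\le1$, Bessel's inequality gives $\sum_jd_j^2\le1$, and hence $\sum_j|d_j|\le\sqrt n$.

Consider the $2n+1$ martingale difference sequences $B-\E B$, $\xi_j$, and $(1-2w)\xi_j-d_j$. All are bounded by $4$. Split the times $t\ge n$ into consecutive blocks $p=0,1,\dots$, each with total step-size in $[1,2]$. Block $p$ starts no earlier than $n+p$, so its squared step-sizes sum to at most $C(n+p)^{-\alpha}$. Let $f$ be one of the sequences. By the maximal Azuma--Hoeffding inequality, the partial sums of $\eta_tf_t$ in block $p$ exceed $n^{-\alpha/4}$ in absolute value with probability at most $2\exp(-c(n+p)^{\alpha/2})$. These bounds sum to $o(1)$ over all blocks and sequences.

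Outside these events,~\eqref{eq:avg} bounds $|\av{f}|$ over any subinterval of a block by $2n^{-\alpha/4}$. In $\av{f}_{s,t}$, each later complete block discounts such a contribution by a factor of at most $e^{-1}$. Hence $|\av{f}_{s,t}|\le Cn^{-\alpha/4}$ for all $s\le t$, which proves (i).

Since $mR_j=(1-2w)(\mu_j+\xi_j)$ and $\theta_j(n)=\mu_j$,
\begin{equation}\label{eq:decomp}
\theta_j(t)=\mu_j+\av{\xi_j}_{n,t}-2\av{wSR_j}_{n,t}=a_t\mu_j+\av{(1-2w)\xi_j}_{n,t}.
\end{equation}
The first form gives (ii). The second gives $\|\vth(t)-a_t\vmu\|_1\le\sqrt n+Cn^{1-\alpha/4}$, which is (iii).
\end{proof}

Fix one insider and write $V$ for its $V_i$. When $k=1$, we have $V=U$. Summing Lemma~\ref{lem:credit}(ii) and using $\Gamma_i\ge0$ gives the budget inequality
\begin{equation}\label{eq:budget}
\sum_{h=n}^{t-1}w_h\log\big(1+\eta_he^{V(h)}\big)\le C(1+\tau_t).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lowexp}]
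If $W_h\le\eps$, then $|\theta_j(h)-\mu_j|\le3\eps$ for all honest $j$, by Lemma~\ref{lem:conc}(ii). In that case all $\theta_j(h)$ are positive, and~\eqref{eq:U} gives $U(h)\ge D-C_0\eps n$ in a typical round, where $C_0=C_0(\rho)$. It therefore suffices to show that $W_t\le\eps$ throughout the following range of $t$, for which we also define a level $V_*$:
\begin{align*}
\text{case (i):}&\quad \tau_t\le e^{V_*-\eps n}, && V_*=D-C_0\eps n;\\
\text{case (iii):}&\quad (k-1)\tau_t\le D-(C_0+3)\eps n, && V_*=2\eps n .
\end{align*}
Let $t$ be in this range, and assume inductively that $W_h\le\eps$ for $h<t$. By Lemma~\ref{lem:credit}(i), each insider has $|\ell_i(h)|\le C+(1+o(1))\tau_t$. Hence, in both cases, $V(h)\ge V_*$ in every typical round $h<t$. Also,
\[
\Pi_{h+1,t}(1+\tau_t)\le e^{-(\tau_t-\tau_{h+1})}(1+\tau_t)\le1+\tau_{h+1}.
\]
Put $H_h=\eta_he^{V_*}$. Applying~\eqref{eq:budget} to the typical rounds gives
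\[
W_t\le\av{B}_{n,t}+\sum_{h<t\text{ typical}}\eta_h\Pi_{h+1,t}w_h
\le o(1)+C\max_{n\le h<t}\frac{\eta_h(1+\tau_{h+1})}{\log(1+H_h)} .
\]
The numerator is $O(1)$ in case (i) and $O(\eta_nn)$ in case (iii), so it is $o(n)$. The ratio is thus $o(1)$ when $H_h\ge e^{\eps n/2}$. Otherwise, we use $\log(1+H)\ge H/(1+H)$ to bound the ratio by
\[
(1+H_h)(1+\tau_t)e^{-V_*}\le Ce^{-\eps n/2}.
\]
Hence $W_t=o(1)$, which completes the induction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lowpoly}]
Let $t_0$ be the first time with $a_t\le\sqrt\eps$. By Lemma~\ref{lem:conc}(iii), $T\ge t_0$. We may assume that $t_0\le t^*$.

\emph{Step 1: No honest weight becomes large.} Put $L_t=\sum_{h=n}^{t-1}\eta_hw_h$. By~\eqref{eq:avg},
\begin{equation}\label{eq:L}
\sum_{h=n}^{t-1}\eta_hW_h\le L_t .
\end{equation}
We show by induction that $L_t\le L^*$ for $t\le t_0$, where $L^*$ is a constant, independent of $n$, that is chosen below. Assume this bound at all times before $t$.

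Whenever $W_h\le\rho/2$, Lemma~\ref{lem:conc}(ii) gives $|\theta_j(h)|\le1-\rho/2$, and so $\Gamma_j(h)\le C$. By~\eqref{eq:L}, the other rounds before $t-1$ have total step-size at most $2L^*/\rho$. Lemma~\ref{lem:credit}(i) then gives $|\ell_j(h)|\le C+4L^*/\rho$ for all honest $j$ and all $h<t$. So the $\theta_j(h)$ and $a_h\mu_j$ lie in a fixed compact subinterval of $(-1,1)$, on which $\ell$ is Lipschitz. By~\eqref{eq:U} and Lemma~\ref{lem:conc}(iii), $U(h)\ge D(a_h)-\eps n-o(n)$. Since $\log(1/\eta_h)=O(\log n)$ and $D(a_h)\ge8\rho^2\sqrt\eps\,n$,
\begin{equation}\label{eq:price}
\log\big(1+\eta_he^{U(h)}\big)\ge D(a_h)-2\eps n\ge(1-C\sqrt\eps)D(a_h)\qquad(h<t).
\end{equation}
Now~\eqref{eq:budget} gives $\sum_{l<h}w_l\le Ch^{1-\alpha}/(\sqrt\eps\,n)$ for all $h\le t$. Summation by parts, with $\alpha<\frac12$ and $t\le t^*$, yields
\[
L_t\le\frac{C}{\sqrt\eps\,n}\Big(t^{1-2\alpha}+\sum_{h\le t}h^{-2\alpha}\Big)\le\frac{C_2}{\sqrt\eps},
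\]
where $C_2$ does not depend on $L^*$. The choice $L^*=C_2/\sqrt\eps$ closes the induction. In particular,~\eqref{eq:price} holds for all $h<t_0$.

\emph{Step 2: The cost of the last descent.} Let $s$ be the last time before $t_0$ with $W_s\le\eps$; it exists because $W_n=0$. By~\eqref{eq:L}, $\tau_{t_0}-\tau_s\le1+L^*/\eps$. Hence $t_0-s=O(t_0^\alpha)$ and $\eta_s=(1+o(1))\eta_{t_0}$.

Let $G(a)=\int_0^a\frac{D(x)}{1+x}\,dx$. On $[0,1]$, which contains $a_h$ for $h\le t_0$, its first two derivatives are bounded by $Cn$. We have
\[
a_h-a_{h+1}=\eta_h(a_h-1+2w_h)\le\eta_hw_h(1+a_h).
\]
Therefore $G(a_h)-G(a_{h+1})\le\eta_hw_hD(a_h)+Cn\eta_h^2$. Also $G(a_s)\ge J-C\eps n$ and $G(a_{t_0})\le C\eps n$. Summing over $s\le h<t_0$, we get
\[
\eta_s\sum_{h=s}^{t_0-1}w_hD(a_h)\ge J-C\eps n .
\]
Apply Lemma~\ref{lem:credit}(i) to the insider before time $s$, and Lemma~\ref{lem:credit}(ii) with~\eqref{eq:price} from $s$ on. This gives
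\[
0\le\Gamma_0(t_0)\le(1+o(1))\tau_{t_0}+O(1)-(1-C\sqrt\eps)J/\eta_s .
\]
Hence $t_0^{1-2\alpha}/(1-\alpha)\ge\eta_{t_0}\tau_{t_0}\ge(1-C\sqrt\eps)J$, which proves the lemma.
\end{proof}

\section{Proof of the Upper Bounds}\label{app:attack}
\begin{proof}[Proof of Lemma~\ref{lem:attack}]
We prove by induction on $t$ that every insider present has $P_i(t)\le\frac12$, and that in a typical round
\begin{equation}\label{eq:ind}
w_t\le e^{-\eps n}\ \text{ if }t<t_1,\qquad\qquad w_t\ge1-e^{-\eps n}\ \text{ if }t\ge t_1 .
\end{equation}
Assume this before time $t$. In the identity $\theta_j(t)=\Pi_{n,t}\mu_j+\av{(1-2w)(\mu_j+\xi_j)}_{n,t}$, replace $1-2w$ by $+1$ before $t_1$ and by $-1$ from $t_1$ on. The error is at most $2\av{B}_{n,t}+2e^{-\eps n}$. Lemma~\ref{lem:conc}(i) then gives $\theta_j(t)=\hat a_t\mu_j+o(1)$. By~\eqref{eq:U}, in every typical round $h\le t$,
\begin{equation}\label{eq:Uhat}
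|U(h)-D(\hat a_h)|\le2\eps n .
\end{equation}

\emph{Before $t_1$.} The insiders follow, so $v_i\ge|u|$ and their estimates do not increase. In a typical round $U\ge\eps n$ and they vote $S$, which gives~\eqref{eq:ind}. By~\eqref{eq:avg} and Lemma~\ref{lem:conc}(i), the atypical rounds before $t_1$ have total step-size $o(\tau_{t_1})$. Lemma~\ref{lem:credit}(iii) therefore gives, for each insider,
\[
-\log P_i(t_1)\ge(1-o(1))\tau_{t_1}.
\]

\emph{Between $t_1$ and $t_2$.} In a typical round, $M=S$ and $Mu=U\le D+2\eps n$, so the insiders vote $-S$. Thus~\eqref{eq:ind} holds provided that their total weight is at least $D+3\eps n$. We verify this in each case, using $\ell_i\ge-\log P_i-\log2$ for $P_i\le\frac12$. In every round of this period, the rule ensures that $R_iu\ge-(D+2\eps n)$ for each insider $i$.

In case (i), Lemma~\ref{lem:credit}(iii) shows that $\log P_i$ has increased since $t_1$ by at most
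\[
2e^{D+2\eps n}(\tau_{t_2}-\tau_{t_1})=o(\tau_{t_1}).
\]
So the weight is still $(1-o(1))\tau_{t_1}$ or more, which is exponential in $n$.

In case (ii), all these rounds are typical. By Lemma~\ref{lem:credit}(iii) and~\eqref{eq:Uhat}, round $h$ increases $\log P_i$ by at most $D(\hat a_h)^++2\eps n+1$. Since $\hat a_h-\hat a_{h+1}=\eta_h(1+\hat a_h)$, the sum $\sum_{t_1\le h<t_2}\eta_hD(\hat a_h)^+$ is a Riemann sum equal to $J+o(n)$. The total increase is therefore at most $(J+3\eps n)/\eta_{t_2}$. On the other hand, $-\log P_i(t_1)\ge(1-o(1))(J+4\eps n)/\eta_{t_2}$. The weight thus remains at least $\eps n/(2\eta_{t_2})$, which exceeds $D+3\eps n$ for large $n$.

In case (iii), any $k-1$ insiders have total weight at least $D+3\eps n$ at time $t_1$. All insiders vote alike, so $v_i\ge\eps n$ for as long as this remains true. By Lemma~\ref{lem:credit}(iii), their weights never decrease.

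\emph{From $t_2$ on.} Now $\hat a_t\le-2\sqrt\eps$, so~\eqref{eq:Uhat} gives $U\le-16\rho^2\sqrt\eps\,n+2\eps n\le-\eps n$ in a typical round. Insiders who follow only reinforce this margin, and their estimates do not increase. Hence~\eqref{eq:ind} holds whether they stay or leave.

This completes the induction. By~\eqref{eq:ind}, the verdict is wrong in every typical round $t\ge t_1$.
\end{proof}

\end{document}
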